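\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\smin}{\sigma_{\min}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Batch Normalization Orthogonalizes by Cauchy--Schwarz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short proof of a theorem of Daneshmand, Joudaki, and Bach: in a linear network with Gaussian weights and batch normalization (BN), hidden representations approach orthogonality exponentially fast in depth, up to an error that vanishes with the width. The original proof obtains the contraction from a moment generating function, an extremal problem, and a convexity lemma. We replace all three by one application of the Cauchy--Schwarz inequality on the unit sphere. The complete proof takes about a page and halves the stated bound. As a complement, we show that the matrix form of the same step proves orthogonalization with no assumption on the hidden layers.
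\end{abstract}

\maketitle

\section{Introduction}

Batch Normalization (BN) \citep{ioffe} changes the geometry of a batch as it passes through a random network. Products of random matrices tend to align the samples, and BN counteracts this alignment \citep{rank}. \citet{djb} made the effect quantitative for linear activations and Gaussian weights. Their main theorem reads, informally,
\[
\E\Big[\text{orthogonality gap}\Big]\le 2\Big(1-\frac23\alpha\Big)^{\text{depth}}+\frac{3\,(\text{batch size})}{\alpha\sqrt{\text{width}}},
\]
where $\alpha$ measures the linear independence of the hidden representations.

The difficult part of their proof is to show that the expected effect of one layer raises the smallest eigenvalue of the Gram matrix. The new eigenvalue is the mean of a ratio of Gaussian quadratic forms. \citet{djb} turn this mean into an integral by a formula of \citet{sawa} and minimize the integral over the other eigenvalues. They then differentiate the integrand twice to prove that it is convex, and integrate a tangent line. We show that the ratio never has to be computed. Once the Gaussian vector is replaced by its direction, Cauchy--Schwarz gives
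\[
\text{new deficit}\le\frac{\text{old deficit}}{1+2\,(\text{old eigenvalue})},
\qquad \text{deficit}:=\frac1{\text{batch size}}-\text{eigenvalue}.
\]
We keep the outer frame of the original argument, namely its Lyapunov function and its splitting of a layer into a mean and a fluctuation. Each takes a few lines, and we prove both here.

The expected effect of one layer has been studied in two communities. In mean field theory, \citet{yang} prove that its iterates converge for linear activations, which describes networks of infinite width. In robust statistics, it is known as the spatial sign covariance matrix. \citet{durre} prove that its eigenvalues are closer together than those of the underlying covariance, without giving a rate. They also stress that one is free to replace the Gaussian by any spherical law, and our proof uses this freedom. Fourth moments on the sphere appear in the analysis of the same matrix by \citet{raninen}.

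Later work at finite width changes either the hypothesis or the model. \citet{bridging} treat non-linear activations, assuming that the chain of representations is geometrically ergodic. \citet{meterez} need only a full-rank input, but they use Haar orthogonal weights and a batch size equal to the width. We know of no earlier proof of the bound above other than the original one.

\medskip
\noindent Our contributions are the following:
\begin{enumerate}
\item We give an elementary proof of Theorem~1 of \citet{djb}, with better constants. The entire proof consists of Eqs.~\eqref{eq:gram}--\eqref{eq:moments}, Lemma~\ref{lem:cs}, and Appendix~\ref{app:main}.
\item Independently of that proof, we show that the assumption on the hidden layers can be dropped when the input has full rank and the width is at least quadratic in the batch size.
\end{enumerate}

\section{Preliminaries}

\subsection{Notations}
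Let $n$ be the batch size and $d\ge n$ the width. Starting from a fixed nonzero input $H_0\in\R^{d\times n}$, the representations obey
\[
H_{\ell+1}=\frac1{\sqrt d}BN(W_\ell H_\ell),\qquad BN(M)=\diag(MM^\top)^{-1/2}M,
\]
where the matrices $W_\ell\in\R^{d\times d}$ are independent with i.i.d.\ $\mathcal N(0,1/d)$ entries. Thus BN scales each row to unit length, and $\|H_\ell\|_F=1$ for $\ell\ge1$. The normalized Gram matrix and the orthogonality gap are
\[
C_\ell:=\frac{H_\ell^\top H_\ell}{\|H_\ell\|_F^2},\qquad V(H_\ell):=\Big\|C_\ell-\frac1nI_n\Big\|_F .
\]
Note that $\tr C_\ell=1$. We write $\lmin$ for the smallest eigenvalue, $\smin$ for the smallest singular value, and $\E_\ell$ for the expectation given $H_0,\dots,H_\ell$.

\subsection{The Markov chain of Gram matrices}
Given $H_0,\dots,H_\ell$, the rows of $W_\ell H_\ell$ are i.i.d.\ centered Gaussian vectors with covariance proportional to $C_\ell$. A standard Gaussian vector in $\R^n$ factors as $g=\|g\|u$, where $u$ is uniform on the unit sphere and independent of $\|g\|$. BN discards the factor $\|g\|$. Hence, in conditional law,
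\begin{equation}\label{eq:gram}
C_{\ell+1}=\frac1d\sum_{r=1}^d x_rx_r^\top,\qquad x_1,\dots,x_d\ \text{ i.i.d.\ copies of }\ x=\frac{C_\ell^{1/2}u}{\sqrt{u^\top C_\ell u}}.
\end{equation}
We denote the conditional mean by $\Phi(C_\ell):=\E_\ell[C_{\ell+1}]=\E_\ell[xx^\top]$. Dividing the moments of $g$ by $\E\|g\|^2=n$ and $\E\|g\|^4=n(n+2)$ gives
\begin{equation}\label{eq:moments}
\E[u_i^2]=\frac1n,\qquad \E[u_i^2u_j^2]=\frac{1+2\delta_{ij}}{n(n+2)}.
\end{equation}

\subsection{The linear independence assumption}
Theorem~1 of \citet{djb} states that
\begin{equation}\label{eq:original}
\E\big[V(H_{\ell+1})\big]\le2\Big(1-\frac23\alpha\Big)^\ell+\frac{3n}{\alpha\sqrt d}
\end{equation}
under their Assumption $\mathcal A_1(\alpha,\ell)$, a lower bound on $\smin(H_k)$ for $k=1,\dots,\ell$. The assumption is printed as $\smin(H_k)\ge\alpha$, while their proof uses $\smin(H_k)^2\ge\alpha$. We follow their proof and define the event
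\[
A_\ell:=\big\{\lmin(C_k)=\smin(H_k)^2\ge\alpha\ \text{ for } k=1,\dots,\ell\big\},
\]
with $A_0$ the sure event. We bound the expectation conditioned on $A_\ell$, which includes the case where the assumption is imposed almost surely. Proposition~\ref{prop:printed} below settles the printed form.

\section{Orthogonality of deep representations}

\subsection{A warm-up calculation}
We first look at the mean of a single layer. The next lemma is the key step of the paper.

\begin{lemma}\label{lem:cs}
Let $C$ be positive semidefinite with trace one and eigenvalues $\lambda_1,\dots,\lambda_n$. Then $\Phi(C)$ has eigenvalues $p_1,\dots,p_n$ that satisfy
\[
p_i\ge f(\lambda_i),\qquad f(t):=\frac{n+2}{n}\cdot\frac{t}{1+2t}.
\]
\end{lemma}

\begin{proof}
The law of $u$ is orthogonally invariant, so we may take $C$ diagonal. Put $s=\sum_j\lambda_ju_j^2$. Changing the sign of one coordinate of $u$ shows that $\Phi(C)$ is diagonal, with entries $p_i=\E[\lambda_iu_i^2/s]$. By Cauchy--Schwarz and Eq.~\eqref{eq:moments},
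\[
\frac{\lambda_i}{n^2}=\Big(\E\big[\sqrt{\lambda_i}\,u_i^2\big]\Big)^2\le\E\Big[\frac{\lambda_iu_i^2}{s}\Big]\,\E\big[u_i^2s\big]=p_i\,\frac{1+2\lambda_i}{n(n+2)}.\qedhere
\]
\end{proof}

The function $f$ is increasing on $[0,\infty)$, and it pulls its argument toward $1/n$:
\begin{equation}\label{eq:f}
1-nf(t)=\frac{1-nt}{1+2t}.
\end{equation}
Passing to the sphere is essential. With $g$ in place of $u$, the same line gives only $p_i\ge\lambda_i/(1+2\lambda_i)$, which shows no gain. On the sphere, $s$ is constant when $C=I_n/n$, so Cauchy--Schwarz loses nothing at the fixed point.

\subsection{Theoretical analysis}
Adding a variance bound to Lemma~\ref{lem:cs} yields the main theorem (see Appendix~\ref{app:main}).

\begin{theorem}\label{thm:main}
Let $0<\alpha\le1$ and $\ell\ge0$, and suppose that $A_\ell$ has positive probability. Then
\[
\E\big[V(H_{\ell+1})\mid A_\ell\big]\le\frac1{(1+2\alpha)^\ell}+\frac{(1+2\alpha)n}{2\alpha\sqrt d}\le\Big(1-\frac23\alpha\Big)^\ell+\frac{3n}{2\alpha\sqrt d}.
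\]
\end{theorem}

The last expression is half of the right side of Eq.~\eqref{eq:original}. The condition $\alpha\le1$ costs nothing, since $\lmin(C_k)\le1/n$. The next proposition shows that the square in the definition of $A_\ell$ costs nothing either. Without the square, Eq.~\eqref{eq:original} is trivially true if the assumption holds almost surely, and false if one conditions on it (see Appendix~\ref{app:printed}).

\begin{proposition}\label{prop:printed}
For $\alpha>0$, let $B_\ell$ be the event that $\smin(H_k)\ge\alpha$ for $k=1,\dots,\ell$.
\begin{enumerate}
\item[(a)] If $B_\ell$ has probability one, then $n=1$ or $\ell=0$, and Eq.~\eqref{eq:original} holds.
\item[(b)] For $n=16$ and $\alpha=1/5$, there are $\ell$, $d$, and $H_0$ such that $B_\ell$ has probability at least $0.99$ and $\E[V(H_{\ell+1})\mid B_\ell]$ exceeds the right side of Eq.~\eqref{eq:original}.
\end{enumerate}
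\end{proposition}

A valid bound conditioned on $B_\ell$ is Theorem~\ref{thm:main} with $\alpha^2$ in place of $\alpha$.

\section{Orthogonality without the assumption}
The assumption enters Theorem~\ref{thm:main} because the factor $1/(1+2t)$ in Eq.~\eqref{eq:f} tends to one as $t\to0$. In terms of reciprocals, however, the factor is constant:
\begin{equation}\label{eq:reciprocal}
\frac1{f(t)}-n=\frac n{n+2}\Big(\frac1t-n\Big).
\end{equation}
This suggests a second Lyapunov function. For positive definite $C$ with trace one, let
\[
\chi(C):=\frac{\tr C^{-1}}{n^2}-1=\sum_{i=1}^n\frac{(\lambda_i-1/n)^2}{\lambda_i}.
\]
Since $\lambda_i\le1$, we have $V(H_\ell)^2\le\chi(C_\ell)$. The matrix form of Cauchy--Schwarz shows that $\chi$ contracts at finite width as well (see Appendix~\ref{app:free}).

\begin{theorem}\label{thm:free}
Suppose that $n\ge2$, $d\ge4(n+1)^2$, and $H_0$ has rank $n$. Then, for all $\ell\ge0$,
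\[
\E\big[V(H_\ell)^2\big]\le\E\big[\chi(C_\ell)\big]\le\Big(1-\frac1{n+1}\Big)^\ell\chi(C_0)+\frac{3n^2}{d}.
\]
\end{theorem}

Here the input affects only the prefactor, and the limiting gap is $\mathcal O(n/\sqrt d)$ with no factor $1/\alpha$. The rank condition is necessary, because no layer can increase the rank.

\section{Discussion}
We have seen that orthogonalization by BN follows from the fourth moments of a random direction and the variance of an empirical mean. Both of our theorems use the rotation invariance of the weights and the linearity of the activation, which let us work in an eigenbasis of the Gram matrix. A coordinatewise non-linearity breaks this symmetry, so our argument does not address the conjecture of \citet{djb} on general activations.

\newpage
\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

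\subsection{A Lyapunov function}
Let $\Delta_k:=1-n\lmin(C_k)\in[0,1]$, which is $n$ times the Lyapunov function of \citet{djb}. The eigenvalues $\lambda_i$ of $C_k$ have mean $1/n$, and the mean minimizes the sum of squared deviations. Hence
\begin{equation}\label{eq:gap}
V(H_k)^2=\sum_i\Big(\lambda_i-\frac1n\Big)^2\le\sum_i(\lambda_i-\lmin)^2\le\Big(\sum_i(\lambda_i-\lmin)\Big)^2=\Delta_k^2 .
\end{equation}

\subsection{One layer}
By Eq.~\eqref{eq:gram}, $C_{k+1}$ is an average of $d$ conditionally i.i.d.\ matrices of unit Frobenius norm, so
\begin{equation}\label{eq:variance}
\E_k\|C_{k+1}-\Phi(C_k)\|_F^2=\frac{1-\|\Phi(C_k)\|_F^2}{d}\le\frac1d .
\end{equation}
The formula $\lmin(M)=\min_{\|v\|=1}v^\top Mv$ gives
\[
\lmin(C_{k+1})\ge\lmin(\Phi(C_k))-\|C_{k+1}-\Phi(C_k)\|_F .
\]
Since $f$ is increasing, Lemma~\ref{lem:cs} gives $\lmin(\Phi(C_k))\ge f(\lmin(C_k))$. Taking expectations and using Eqs.~\eqref{eq:f} and~\eqref{eq:variance}, we get
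\begin{equation}\label{eq:step}
\E_k[\Delta_{k+1}]\le\frac{\Delta_k}{1+2\lmin(C_k)}+\frac n{\sqrt d}.
\end{equation}

\subsection{Induction over layers}
Put $q=1/(1+2\alpha)$, and let $1\le k\le\ell$. The event $A_k$ is determined by $H_1,\dots,H_k$, so Eq.~\eqref{eq:step} gives the first inequality in
\[
\E[\Delta_{k+1}\mid A_k]\le q\,\E[\Delta_k\mid A_k]+\frac n{\sqrt d}\le q\,\E[\Delta_k\mid A_{k-1}]+\frac n{\sqrt d}.
\]
The second holds because $A_k=A_{k-1}\cap\{\Delta_k\le1-n\alpha\}$, and conditioning a random variable to lie below a threshold cannot increase its mean. Starting from $\Delta_1\le1$ and using Eq.~\eqref{eq:gap}, we conclude that
\[
\E[V(H_{\ell+1})\mid A_\ell]\le\E[\Delta_{\ell+1}\mid A_\ell]\le q^\ell+\frac{n}{(1-q)\sqrt d}.
\]
Finally, $1-q=2\alpha/(1+2\alpha)\ge2\alpha/3$. \qed

\section{Proof of Proposition~\ref{prop:printed}}\label{app:printed}

\subsection{Part (a)}
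Suppose that $n\ge2$ and $\ell\ge1$. The rows of $\sqrt d\,H_1$ are i.i.d. Choose a point $z$ in the support of their law and a unit vector $v\perp z$. With positive probability, every row is at distance less than $\alpha$ from $z$. Then $\|H_1v\|<\alpha$, so $B_\ell$ fails. In the remaining cases Eq.~\eqref{eq:original} is immediate: $V=0$ if $n=1$, and $V(H_1)\le1$ by Eq.~\eqref{eq:gap} if $\ell=0$.

\subsection{Part (b)}
Let $n=16$, and fix a symmetric $C_0\ne I_n/n$ with trace one and $\lmin(C_0)>1/25$. For each $d$, let $H_0$ be $C_0^{1/2}$ padded with zero rows. Define $\bar C_0=C_0$ and $\bar C_{k+1}=\Phi(\bar C_k)$. Since $f(t)\ge t$ on $[0,1/n]$, Lemma~\ref{lem:cs} gives $\lmin(\bar C_k)>1/25$ for all $k$.

The map $\Phi$ is continuous by bounded convergence. Hence Eq.~\eqref{eq:variance} and induction on $k$ show that $C_k\to\bar C_k$ in probability as $d\to\infty$. For fixed $\ell$, the probability of $B_\ell$ therefore tends to one and, as $V$ is bounded,
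\[
\E[V(H_{\ell+1})\mid B_\ell]\longrightarrow\|\bar C_{\ell+1}-I_n/n\|_F .
\]
Let $\mu_k\ge1/n$ be the largest eigenvalue of $\bar C_k$. Lemma~\ref{lem:cs} gives $\mu_{k+1}\ge f(\mu_k)$, so Eq.~\eqref{eq:reciprocal} yields $n-1/\mu_k\ge(8/9)^k(n-1/\mu_0)$. Thus
\[
\|\bar C_k-I_n/n\|_F\ge\mu_k-\frac1n=\frac{\mu_k}n\Big(n-\frac1{\mu_k}\Big)\ge c\Big(\frac89\Big)^k,\qquad c:=\frac{n-1/\mu_0}{n^2}>0 .
\]
The right side of Eq.~\eqref{eq:original} tends to $2(13/15)^\ell$ as $d\to\infty$. Since $13/15<8/9$, it suffices to take $\ell$ large and then $d$ large. \qed

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}

The theorem follows from a bound for a single layer.

\begin{lemma}\label{lem:drift}
Let $n\ge2$, $d\ge n+2$, and $\varepsilon:=(n+1)/(d-n-1)$. If $C_\ell$ is invertible, then so is $C_{\ell+1}$ almost surely, and
\[
\E_\ell[\chi(C_{\ell+1})]\le\frac n{n+2}(1+3\varepsilon)\,\chi(C_\ell)+\varepsilon .
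\]
\end{lemma}

Indeed, $d\ge4(n+1)^2$ implies $d-n-1\ge3d/4\ge3(n+1)^2$. Hence $3\varepsilon\le1/(n+1)$, and the factor in front of $\chi(C_\ell)$ is at most $n/(n+1)$. Upon iteration, the additive terms sum to at most
\[
(n+1)\varepsilon\le\frac{4(n+1)^2}{3d}\le\frac{3n^2}d .
\]
This proves Theorem~\ref{thm:free}. It remains to prove Lemma~\ref{lem:drift}.

\subsection{Matrix Cauchy--Schwarz}
Fix $C=C_\ell$, and write $C'=C_{\ell+1}$ and $\E=\E_\ell$. In this appendix, $u_1,\dots,u_d$ denote the independent uniform unit \emph{vectors} that generate $x_1,\dots,x_d$ in Eq.~\eqref{eq:gram}. They span $\R^n$ almost surely, so $C'$ is invertible. Define
\[
S=\frac nd\sum_ru_ru_r^\top,\qquad y_r=S^{-1}u_r,\qquad z_r=n\sqrt{u_r^\top Cu_r}\;C^{-1/2}y_r .
\]
Then $\frac1d\sum_rx_rz_r^\top=I_n$. As in the proof of the Gauss--Markov theorem, we expand a square:
\[
0\le\frac1d\sum_r\|z_r-(C')^{-1}x_r\|^2=\frac1d\sum_r\|z_r\|^2-\tr (C')^{-1}.
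\]
All the pairs $(u_r,y_r)$ have the same law. Writing $(u,y)=(u_1,y_1)$, we obtain
\begin{equation}\label{eq:matrixcs}
1+\E[\chi(C')]\le\E\big[(u^\top Cu)(y^\top C^{-1}y)\big].
\end{equation}

\subsection{Moments}
Averaging over $r$ gives
\[
\E[u^\top y]=\frac1n\E\tr(S^{-1}S)=1,\qquad m:=\E\|y\|^2=\frac1n\E\tr S^{-1}.
\]
To bound $m$, we use the mean of the inverse Wishart law \citep[Section~3.2]{muirhead}: if $g_1,\dots,g_d$ are independent standard Gaussian vectors in $\R^n$ and $d\ge n+2$, then $G=\sum_rg_rg_r^\top$ satisfies $\E[G^{-1}]=I_n/(d-n-1)$. Realize $u_r$ as $g_r/\|g_r\|$, so that $\E[G\mid u_1,\dots,u_d]=dS$. The trace of the inverse is convex on positive definite matrices, and Jensen's inequality yields
\[
m\le\frac dn\,\E\tr G^{-1}=1+\varepsilon .
\]

\subsection{Contraction}
The matrix $F(v):=\E[yy^\top\mid u=v]$ satisfies $F(Ov)=OF(v)O^\top$ for every orthogonal $O$. Applying this first to those $O$ that fix $v$, and then to all $O$, we find $F(v)=a\,vv^\top+bI_n$ for constants $a$ and $b$. These satisfy
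\[
a+nb=m\le1+\varepsilon,\qquad a+b=\E[(u^\top y)^2]\ge1,
\]
so $b\le\varepsilon/(n-1)\le\varepsilon$. In an eigenbasis of $C$, Eq.~\eqref{eq:moments} gives $\E[u^\top Cu]=1/n$ and
\[
\E\big[(u^\top Cu)(u^\top C^{-1}u)\big]=\frac{\tr C^{-1}+2n}{n(n+2)}=1+\frac n{n+2}\chi(C).
\]
Therefore the right side of Eq.~\eqref{eq:matrixcs} equals
\[
a\Big(1+\frac n{n+2}\chi(C)\Big)+nb\big(1+\chi(C)\big)=m+\frac n{n+2}(m+2b)\,\chi(C).
\]
The bounds $m\le1+\varepsilon$ and $b\le\varepsilon$ complete the proof of Lemma~\ref{lem:drift}. \qed

\end{document}
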